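# How Many Grid Points Does the Conditional Likelihood Ratio Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional likelihood ratio (CLR) test is robust to weak identification, but its statistic involves a non-convex minimization that is often replaced by a grid search. Moreira and Sharifvaghefi (2026) exhibit grids of polynomial size for which size and power vanish. This paper determines what the best grid can achieve. Consider an overidentified linear IV model with HAC errors, $q$ endogenous regressors and $T$ observations. The smallest worst-case probability that a deterministic grid of $P$ points changes the CLR decision has exact order $\min\{1,T^{1-1/q}P^{-2/q}\}$ for $q\ge2$ and $(\log\min\{P,T\}/P)^2$ for $q=1$. The critical grid size is therefore $T^{(q-1)/2}$. Below it, every grid has trivial power in some design where the exact test has power near one. An explicit grid built from the conditioning statistic attains the optimal rate $P^{-2/q}$ at every instrument strength. For general moment conditions, we replace the known degeneracy theorems by a finite-sample bound with sharp constants.

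## 1 Introduction

Moreira (2003) obtains a similar test in the instrumental variable (IV) model by comparing the likelihood ratio statistic with its null quantile given a sufficient statistic for the first stage. With homoskedastic errors and one endogenous regressor, Andrews, Moreira, and Stock (2006) find that this CLR test is close to optimal. Moreira and Moreira (2019) treat heteroskedastic and autocorrelated (HAC) errors, and Andrews and Mikusheva (2016) treat general moment conditions. In these extensions the statistic contains the infimum of the continuously updating GMM (CU–GMM) objective. That infimum is needed for the data and again for every draw used to simulate the critical value.

The closest earlier work is Moreira and Sharifvaghefi (2026), hereafter MS, who study what happens when the infimum is taken over a grid. They consider deterministic grids with polynomially many points, on which the noncentrality away from the null value grows as a power of $T$. They prove that the null rejection probability then tends to zero, and they give a companion result for power. They expect, without proof, that a mesh of $o(T^{-1/2})$ on a compact set avoids the problem. Such a mesh requires many more than $T^{q/2}$ points. Their theorems concern grids that leave a gap around the null value, so they do not say whether a better grid of the same size would succeed.

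Related work computes the infimum exactly. Moreira, Newey, and Sharifvaghefi (2026) use polynomial roots, and Borelli, Exel, Moreira, and Sharifvaghefi (2026) use nonlinear eigenvalue problems. Schlemper and Moreira (2026) address the different grid that arises in test inversion, and Tsyawo (2026) gives a sufficient grid size for uniform confidence bands. To our knowledge, there is neither a bound on the number of points that every CLR grid needs nor a uniform guarantee for any such grid.

We supply both for the linear IV model, and they match up to constants. Deterministic grids can reproduce the CLR decision uniformly over null and alternative designs if and only if $P/T^{(q-1)/2}\to\infty$. With one endogenous regressor, the number of points may therefore grow arbitrarily slowly. With several, the loss of power that MS find for particular grids affects every grid of size $o(T^{(q-1)/2})$. If the grid may depend on the conditioning statistic, the sample size drops out altogether.

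Like MS, we work with Gaussian moments, a known variance and exact conditional quantiles. The constants in the minimax rates are not explicit. The proofs borrow three ideas.

- The exponent $2/q$ comes from the approximation of smooth convex surfaces by polytopes (Gruber, 1993; Ludwig, 1999). We prove the local version that we need.
- With one regressor and strong instruments, we compare the CLR test with the Lagrange multiplier (LM) test of Kleibergen (2005), which is its familiar limit.
- Bounding the critical value by a $\chi^2_k$ quantile, and the minimized objective by its value at the true parameter, follows Moreira, Ridder, and Sharifvaghefi (2026).

Section 2 describes the model and the test. Section 3 states and discusses the results, and Section 4 concludes. The supplement at the end contains all proofs.

**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, and $a_+=\max\{a,0\}$. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $k$, $q$, the level $\alpha$ and the constant $K$ in Assumption 3. We write $a\asymp b$ when $b/C\le a\le Cb$. An $\varepsilon$-net of a set is a subset within distance $\varepsilon$ of each of its points. For $\varepsilon\le1$, nets of the unit sphere in $\mathbb R^{j+1}$ are chosen with at most $C\varepsilon^{-j}$ points.

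## 2 Testing with moment conditions

### 2.1 Setup and notation

Let $g_T(\theta)\in\mathbb R^k$, $\theta\in\mathbb R^q$, be a vector of sample moments multiplied by $\sqrt T$. Its mean $m_T(\theta)$ vanishes at the true value $\theta^*$. We test $H_0:m_T(\theta_0)=0$ at a level $\alpha\in(0,1/2)$.

**Assumption 1 (Gaussian process).** *The process $g_T-m_T$ is centered Gaussian with known covariance function $\Sigma(\theta,\tilde\theta)$, and each $\Sigma(\theta,\theta)$ is nonsingular.*

**Example 1.** In the linear IV model $y=D\theta^*+u$ with instruments $Z\in\mathbb R^{T\times k}$, put
$$G=(G_0,G_1)=T^{-1/2}Z'(y-D\theta_0,\;D).$$
Then $g_T(\theta_0+x)=G_0-G_1x$. The matrix $G$ is Gaussian with
$$\mathbb EG=\Pi\,(\theta^*-\theta_0,\;I_q),\qquad \operatorname{var}(\operatorname{vec}G)=\Omega,$$
where $\Pi=T^{-1/2}\mathbb E(Z'D)$ and $\Omega$ is nonsingular. We call $(\theta^*,\Pi,\Omega)$ a design.

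### 2.2 Conditional likelihood ratio test

The CU–GMM objective and the likelihood ratio statistic are
$$Q_T(\theta)=g_T(\theta)'\Sigma(\theta,\theta)^{-1}g_T(\theta),\qquad LR_T=Q_T(\theta_0)-\inf_\theta Q_T(\theta).$$
Following Andrews and Mikusheva (2016), split the data into the independent parts
$$S=\Sigma(\theta_0,\theta_0)^{-1/2}g_T(\theta_0),\qquad h_T(\theta)=g_T(\theta)-\Sigma(\theta,\theta_0)\Sigma(\theta_0,\theta_0)^{-1}g_T(\theta_0).$$
Under the null, $S\sim\mathcal N(0,I_k)$. The critical value $c(h_T)$ is the smallest $c$ with $\Pr_{H_0}(LR_T>c\mid h_T)\le\alpha$. The exact CLR test is $\phi=1\{LR_T>c(h_T)\}$.

In Example 1 the function $h_T$ is linear in $\theta-\theta_0$. Conditioning on it amounts to conditioning on the $k\times q$ matrix $H$ defined by
$$\Sigma(\theta_0,\theta_0)^{-1/2}h_T(\theta_0+x)=-Hx .$$

## 3 Discrete approximation and the number of grid points

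**Assumption 2 (Search set).** *The search set $\Theta$ consists of $\theta_0$ and at most $P$ other points, each a measurable function of $h_T$ and the known covariance function.*

We call such a set *adapted*. It is *deterministic* if its points do not depend on $h_T$, which is the case studied by MS. Define
$$\widetilde{LR}_T=Q_T(\theta_0)-\min_{\theta\in\Theta}Q_T(\theta).$$
Let $\tilde c(h_T)$ be its conditional critical value, and let $\tilde\phi=1\{\widetilde{LR}_T>\tilde c(h_T)\}$. The null rejection probability of this approximated test has an exact expression.

**Proposition 1.** *Under Assumptions 1 and 2 and the null hypothesis,*
$$\mathbb E(\tilde\phi\mid h_T)=\min\big\{\alpha,\ \Pr(\widetilde{LR}_T>0\mid h_T)\big\}.$$

An adapted search set thus never overrejects. Similarity can fail only through the atom of $\widetilde{LR}_T$ at zero. To measure that atom for a deterministic set, write
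$$\nu(\theta)=\|\Sigma(\theta,\theta)^{-1/2}m_T(\theta)\|,\qquad \Delta=\inf_{\theta\in\Theta\setminus\{\theta_0\}}\nu(\theta)-\nu(\theta_0).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\Theta$ is deterministic.*

*(i) Under the null and under every alternative,*
$$\mathbb E\tilde\phi\le\Pr(\widetilde{LR}_T>0)\le\exp\Big\{-\tfrac18\big(\Delta-\sqrt k-\sqrt{2\log P}\big)_+^2\Big\}.$$

*(ii) The constants $1/8$ and $2$ are sharp. There are null models with $P=1$ and $\mathbb E\tilde\phi=\exp\{-(1+o(1))\Delta^2/8\}$ as $\Delta\to\infty$. For each $\beta\in(0,1)$, there are null models with $\Delta=\beta\sqrt{2\log P}$ and $\mathbb E\tilde\phi\to\alpha$ as $P\to\infty$.*

*(iii) In Example 1, $\mathbb E\tilde\phi\le\Pr(\chi^2_{k(q+1)}>\Delta_+^2/4)$ whatever the number of points.*

Theorem 1 of MS is the special case with $\nu(\theta_0)=0$, $\log P=O(\log T)$ and $\Delta$ of order $T^{\kappa-1/2}$ for some $\kappa\in(1/2,1]$. Part (i) gives their conclusion even when $\log P$ is a small multiple of $T^{2\kappa-1}$. In the linear model, part (iii) shows that $\Delta\to\infty$ alone makes the test degenerate.

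Theorem 2 of MS assumes that $\nu(\theta)^2-\nu(\theta_0)^2$ has order $T^{2\kappa-1}$. It follows from part (i) when $\nu(\theta_0)=O(T^{\kappa-1/2})$, which includes local alternatives. Some restriction of this kind is needed. Take $k=P=1$ and independent unit-variance moments with $m_T(\theta_0)^2=T$ and $m_T(\theta_1)^2=T+T^{1/5}$. Their assumption holds with $\kappa=3/5$. However, $\Delta\to0$ and $\Pr(\tilde c=0)\to1$, so the power tends to $1/2$.

We now ask how well the best search set performs over a class of designs.

**Assumption 3 (Class of designs).** *The model is that of Example 1 with $k>q$. For a fixed $K\ge1$, the design belongs to*
$$\mathcal D_T=\big\{(\theta^*,\Pi,\Omega):\ K^{-1}I\preceq\Omega\preceq KI,\ \ \|\mathbb EG\|\le\sqrt T\big\}.$$

The second restriction says that the population cross-moments between the instruments and $(y-D\theta_0,D)$ are bounded. We write $\mathcal D_\infty$ for the class without it. Instruments may be strong, weak or irrelevant, with different strengths in different directions. The variance need not have a Kronecker form, and alternatives need not be local. We omit $k=q$ because the infimum of $Q_T$ is then zero and no search is needed.

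Our criterion is the worst-case probability that the grid changes the decision,
$$\mathcal E_T(\Theta)=\sup_{\mathcal D_T}\Pr(\tilde\phi\ne\phi).$$
It bounds both the size distortion and the largest gap between the two power functions.

The optimal grids are polar and centered at $\theta_0$. Fix $\varepsilon\in(0,1/2]$ and $\Lambda\ge2$. Put $\psi_j=(\pi/2)(1+\varepsilon)^{-j}$, and let $J$ be the last index with $\psi_J\ge1/\Lambda$. Let $\mathcal U_j$ be an $\varepsilon/(\Lambda\psi_j)$-net of the unit sphere in $\mathbb R^q$, so that $\mathcal U_j=\{-1,1\}$ when $q=1$. Define
$$\Theta(\varepsilon,\Lambda)=\theta_0+\Big(\big\{u\tan\psi_j:\ u\in\mathcal U_j,\ 1\le j\le J\big\}\cup\big\{x\in\tfrac{\varepsilon}{\Lambda}\mathbb Z^q:\ \|x\|\le\tfrac2\Lambda\big\}\Big).\tag{1}$$
The next theorem is the main result.

**Theorem 2.** *Suppose Assumptions 1, 2 and 3 hold. For all $P,T\ge2$,*
$$\inf_{\Theta\ \mathrm{deterministic}}\mathcal E_T(\Theta)\asymp\begin{cases}\left(\dfrac{\log\min\{P,T\}}{P}\right)^2,&q=1,\\[3mm]\min\left\{1,\left(\dfrac{T^{(q-1)/2}}{P}\right)^{2/q}\right\},&q\ge2.\end{cases}$$
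*If $q\ge2$ or $T\le P$, the rate is attained by a grid $\Theta(\varepsilon,2\sqrt T)$. Otherwise it is attained by a grid $\Theta(\varepsilon,\varepsilon^{-3})\cup\{\theta_0\pm z\varepsilon/\sqrt T\}$, where $z$ is the standard normal $1-\alpha/2$ quantile. The lower bound holds already for null designs with $\Omega=I$, and it persists if $\tilde c$ is replaced by any function of $h_T$.*

**Corollary 1.** *Under the same assumptions, deterministic search sets with $P_T$ points can achieve $\mathcal E_T\to0$ if and only if $P_T/T^{(q-1)/2}\to\infty$. In that case the approximated test is asymptotically similar, and its power function converges to that of the exact test, uniformly over $\mathcal D_T$.*

This saves a factor $\sqrt T$ relative to the mesh suggested by MS. Along each ray from $\theta_0$, only relative accuracy affects the decision, so geometric spacing suffices. Fine resolution is needed only across rays, because a weakly identified direction can point anywhere. With $q=1$ there are just two rays.

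Two tests can disagree often and still have similar power. Below the critical size, however, the loss appears in power as well.

**Theorem 3.** *Suppose Assumptions 1, 2 and 3 hold with $q\ge2$, and put $L=\sqrt T\,P^{-1/(q-1)}$. If $L\ge C$, then for every deterministic $\Theta$ there is a design in $\mathcal D_T$ with*
$$\mathbb E\phi\ge1-CL^{-1/2}\qquad\text{and}\qquad\mathbb E\tilde\phi\le\alpha+CL^{-1/2}.$$
*This design has $\Omega=I$ and $\|\theta^*-\theta_0\|=1$, and the smallest singular value of $\Pi$ is $L^{1/4}$.*

When $P=o(T^{(q-1)/2})$ we have $L\to\infty$. The failure then occurs at a fixed distance from the null, in a homoskedastic design where $\theta^*$ is consistently estimable. No gap around $\theta_0$ is assumed.

Adapted search sets avoid this barrier. Take an $\varepsilon$-net of the unit sphere in $\mathbb R^{q+1}$ whose points $(n_0,n_1)\in\mathbb R\times\mathbb R^q$ have $n_0\ne0$. Let $\mathcal Z_\varepsilon$ be the set of ratios $-n_1/n_0$. Put $N=(I_q+H'H)^{1/2}$, let $d$ be its smallest eigenvalue, and define
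$$\Theta_\varepsilon(H)=\theta_0+\big(\{0\}\cup N^{-1}\mathcal Z_\varepsilon\cup dN^{-1}\mathcal Z_\varepsilon\big).\tag{2}$$

**Theorem 4.** *Suppose Assumptions 1, 2 and 3 hold. For all $P\ge2$ and $2\le T\le\infty$,*
$$\inf_{\Theta\ \mathrm{adapted}}\mathcal E_T(\Theta)\asymp P^{-2/q},$$
*and the rate is attained by a grid of the form (2).*

Building (2) takes one $q\times q$ eigendecomposition and no optimization. The same points serve for the data and for all simulated draws of $S$. By contrast, the candidate minimizers of Moreira, Newey, and Sharifvaghefi (2026) change with $S$, which is why finitely many of them can give the exact test.

## 4 Conclusion

In the linear IV model, the critical size of a deterministic grid for the CLR test is $T^{(q-1)/2}$. Polar grids of larger order preserve size and power uniformly. Every grid of smaller order has trivial power in some design where the exact test has power near one. Rescaling a fixed grid by the conditioning statistic removes the dependence on $T$, so a uniform guarantee does not require exact minimization. Proposition 1 and the bound in Theorem 1(i) cover nonlinear moments, but we have not determined the minimax rates for such models.

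## Supplement

### S-1 Lemmas

Fix $h_T$ and regard $LR_T$ and $\widetilde{LR}_T$ as functions $F(s)$ and $\tilde F(s)$ of the value $s$ of $S$. **Throughout, $r=\|s\|$.** Both functions are suprema of the functions
$$Q_T(\theta_0)-Q_T(\theta)=r^2-\|\Sigma(\theta,\theta)^{-1/2}h_T(\theta)+A(\theta)s\|^2,$$
where $A(\theta)=\Sigma(\theta,\theta)^{-1/2}\Sigma(\theta,\theta_0)\Sigma(\theta_0,\theta_0)^{-1/2}$. This matrix is the covariance between two standard normal vectors, so $\|A(\theta)\|\le1$. Hence
$$F\text{ and }\tilde F\text{ are convex},\qquad0\le\tilde F\le F\le r^2.\tag{S.1}$$
In particular, $F(ts)\le tF(s)$ for $t\in[0,1]$, and likewise for $\tilde F$. Also $0\le\tilde c\le c\le\bar c$, where $\bar c$ is the $1-\alpha$ quantile of $\chi^2_k$.

The rest of this section concerns Example 1. For $b=(b_0,b_1)\in\mathbb R\times\mathbb R^q$ with $b\ne0$, put
$$\Sigma_b=(b'\otimes I_k)\Omega(b\otimes I_k),\qquad Q(b)=(Gb)'\Sigma_b^{-1}Gb.$$
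The function $Q$ is invariant to rescaling $b$, and $Q_T(\theta_0+x)=Q(1,-x)$. The matrix $\Sigma_b^{-1/2}(b'\otimes I_k)\Omega^{1/2}$ has orthonormal rows. Therefore, for every $\theta$,
$$\|\Sigma(\theta,\theta)^{-1/2}(g_T(\theta)-m_T(\theta))\|^2\le W:=\|\Omega^{-1/2}\operatorname{vec}(G-\mathbb EG)\|^2\sim\chi^2_{k(q+1)}.\tag{S.2}$$

Now let $K^{-1}I\preceq\Omega\preceq KI$. Premultiplying $G$ by $\Sigma(\theta_0,\theta_0)^{-1/2}$ leaves $Q$, $S$ and $H$ unchanged and affects only constants, so we take $G_0=S$. Let $B(x)=\operatorname{cov}(G_1x,S)$, which is linear in $x$ with $\|B(x)\|\le C\|x\|$. Then
$$Gb=b_0s+B(b_1)s+Hb_1,\qquad \|b\|^2I/C\preceq\Sigma_b\preceq C\|b\|^2I.\tag{S.3}$$
Write $f_x(s)=r^2-Q(1,-x)$. Let $\hat b$ be a unit minimizer of $Q$, and let $Q_{\min}=Q(\hat b)=r^2-F(s)$. Let $\sigma$ be the smallest singular value of $H$. A *grid vector* is a nonzero multiple of $(1,-x)$ with $\theta_0+x\in\Theta$.

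**Lemma S-1.1.** *There are positive constants $x_0\le1$, $\gamma$, $\delta\le1/4$, $M\ge2$ and $c_0$ such that the following hold for all $(s,H)$.*

*(a) If $\|x\|\le x_0$, the vector $w=(I-B(x))^{-1}Hx$ satisfies $\|w\|\le2\|Hx\|$, and*
$$f_x(s)\ge r^2-\frac{\|s-w\|^2}{1+\gamma\|x\|^2},\tag{S.4}$$
$$\big|f_x(s)-2s'Hx+\|Hx\|^2\big|\le C\|x\|\,\|Hx\|\,(r+\|Hx\|)+C\|x\|^2r^2.\tag{S.5}$$

*(b) Every unit $b$ with $Q(b)\le r^2$ satisfies $\|Hb_1\|\le Cr$. If $\|e\|\le1/2$, then*
$$Q(\hat b+e)-Q_{\min}\le C(\|He_1\|^2+\|e\|^2r^2).$$

*(c) If $r>0$, $Q_{\min}\le\delta r^2$ and $\sigma\ge Mr$, then $\|s-H\hat x\|\le r/8$ for some $\hat x$ with $\|\hat x\|\le1$.*

*(d) $c(H)\ge c_0$.*

*Proof.* (a) Choose $x_0$ so that $\|B(x)\|\le1/2$. The variance of $g_T(\theta_0+x)=(I-B(x))S-Hx$ is $(I-B(x))(I-B(x))'+\operatorname{var}(Hx)$. The variance of $\operatorname{vec}H$ is a Schur complement in $\Omega$, so the eigenvalues of $\operatorname{var}(Hx)$ are $\asymp\|x\|^2$. Thus
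$$Q(1,-x)=(s-w)'(I+V_x)^{-1}(s-w),\qquad\gamma\|x\|^2I\preceq V_x\preceq C\|x\|^2I.$$
This gives (S.4). Combined with $\|w-Hx\|\le C\|x\|\|Hx\|$, it gives (S.5).

(b) By (S.3), $\|Gb\|\le Cr$, and then $\|Hb_1\|\le Cr$. For $t\in[0,1]$, the matrix $\Sigma_{\hat b+te}^{-1}$ and its first two derivatives in $t$ have norms at most $C$, $C\|e\|$ and $C\|e\|^2$. Also $\|G(\hat b+te)\|\le Cr+\|Ge\|$. The second derivative of $Q(\hat b+te)$ is therefore at most $C(\|Ge\|^2+\|e\|^2r^2)$. The first derivative vanishes at $t=0$. Taylor's theorem and $\|Ge\|\le\|He_1\|+C\|e\|r$ finish the argument.

(c) By (b), $\|\hat b_1\|\le C/M$. By (S.3), $\|\hat b_0s+H\hat b_1\|\le C(\sqrt\delta+1/M)r$. Take $M$ large, $\delta$ small and $\hat x=-\hat b_1/\hat b_0$.

(d) Let $\Phi$ be the standard normal distribution function. Since $\alpha<1/2$, we can choose $a>0$ with $\Pr(\chi^2_k>a)>2\alpha$. We can then choose $w_0>0$ with $\Phi(-w_0)>\alpha$ and $2w_0^2\le\gamma x_0^2a$. Move $x$ along a ray from the origin until $\|x\|=x_0$.

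If $\|w\|=w_0$ somewhere on the way, (S.4) gives $f_x(S)\ge2S'w-w_0^2$. This exceeds $w_0^2$ with null probability $\Phi(-w_0)>\alpha$. Otherwise $\|w\|<w_0$ at the endpoint. There (S.4) gives $f_x(S)>w_0^2/(1+\gamma x_0^2)$ on the event $\{S'w\ge0,\ \|S\|^2>a\}$, whose null probability exceeds $\alpha$. Take $c_0=w_0^2/(1+\gamma x_0^2)$. ∎

The next lemma converts an error in the statistic into an error in the decision, under all alternatives at once. Let $\mathbb E_2$ denote expectation when $G$ keeps its mean but has variance $2\Omega$. The maps from $G$ to $S$, $H$ and the two tests are held fixed.

**Lemma S-1.2.** *Let $\eta(H)>0$. Suppose that for all $H$ in a measurable set $\mathcal H$ and all $s$,*

*(A) $F(s)-\tilde F(s)\le\eta(H)(1+r)^4$;*

*(B) $\tilde F(s)\le\bar c$ implies $Q_{\min}\ge\delta r^2-C$.*

*Then $\Pr(\tilde\phi\ne\phi,\ H\in\mathcal H)\le C\,\mathbb E_2\eta(H)$ in every design in $\mathcal D_\infty$.*

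*Proof.* Fix $H\in\mathcal H$. In Steps 1 and 2, probabilities refer to $S\sim\mathcal N(0,I_k)$.

*Step 1: $F$ does not concentrate.* Let $y\ge c_0/2$ and $0<a<y/2$. Suppose two points on one ray, at radii $t_1<t_2\le R$, both satisfy $|F-y|\le a$. Convexity gives $t_1/t_2\ge(y-a)/(y+a)$, so $t_2-t_1\le2aR/y$. The set $\{r\le R,\ |F-y|\le a\}$ therefore has volume at most $CaR^k$. This bound is trivial for $a\ge y/2$. Summing over shells of unit width, we obtain for every $a>0$ and each fixed $\beta>0$
$$\int1\{|F(s)-y|\le a(1+r)^4\}\,e^{-\beta r^2}ds\le C_\beta\,a.\tag{S.6}$$
In particular, $\Pr(F>c)=\alpha$.

*Step 2: $c-\tilde c\le C\eta$.* Fix $R$ with $\Pr(\|S\|>R)\le\alpha/2$. Since $F$ is nondecreasing along rays, a fraction at least $\alpha/2$ of the unit vectors $u$ satisfy $F(Ru)>c$. By (S.1), the slope of $t\mapsto F(tu)$ on $[0,R]$ is at most $F(2Ru)/R\le4R$.

Let $a\le c_0/2$. On each of these rays, $c-a<F\le c$ holds on an interval of length at least $a/(4R)$. That interval lies in $[\sqrt{c_0/2},R]$, where the density of $\|S\|$ is bounded below. Hence $\Pr(F>c-a)\ge\alpha+a/C$. Using (A) and (S.6) with $y=c-a$,
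$$\Pr(\tilde F>c-a)\ge\alpha+a/C-C\eta.$$
The right side exceeds $\alpha$ when $a$ is a large enough constant multiple of $\eta$, and then $\tilde c>c-a$. If that multiple of $\eta$ exceeds $c_0/2$, the claim follows from $c\le\bar c$.

*Step 3: change of measure.* Suppose the tests disagree at $s$. Then either $F>c$ and $\tilde F\le\tilde c$, or $\tilde c<\tilde F\le F\le c$. In both cases $\tilde F\le\bar c$ and $|F-c|\le C\eta(1+r)^4$. By (S.2) at $\theta^*$ and by (B),
$$W\ge Q_T(\theta^*)\ge Q_{\min}\ge\delta r^2-C.$$
The density of the true law of $G$ relative to the law with variance $2\Omega$ is $2^{k(q+1)/2}e^{-W/4}$. On the disagreement event it is thus at most $Ce^{-\delta r^2/4}$. Under the second law, $S$ and $H$ remain independent and the density of $S$ is at most one. Integrate over $s$ using (S.6), and then over $H$. ∎

The remaining two lemmas give the lower bounds.

**Lemma S-1.3.** *Let $\mathcal B\subset\mathbb R^q$ be a closed ball of radius $\rho$, and let $f$ be twice continuously differentiable with $mI\preceq\nabla^2f\preceq m^{-1}I$ on $\mathcal B$, where $m>0$. Let $p$ be a maximum of finitely many affine functions, at most $n$ of which have their gradient in $\nabla f(\mathcal B)$. Then*
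$$\int_{\mathcal B}\min\{1,|f-p|\}\ge(1+n)^{-2/q}/C,$$
*where $C$ depends only on $q$, $\rho$ and $m$.*

*Proof.* Center $\mathcal B$ at zero. Subtracting an affine function from $f$ and $p$, assume $f(0)=0$ and $\nabla f(0)=0$. Put $a=m\rho^2/512$.

There is $\tau>0$, depending only on $(q,\rho,m)$, such that an integral below $\tau$ forces $|f-p|\le a$ on $\frac34\mathcal B$. To see this, take pairs $(f_i,p_i)$ whose integrals tend to zero. Along a subsequence, $f_i$ converges uniformly by the Arzelà–Ascoli theorem, and $p_i-f_i\to0$ almost everywhere. Finite convex functions that converge to finite limits on a dense subset of an open convex set converge uniformly on its compact subsets (Rockafellar, 1970, Theorem 10.8). So $p_i-f_i\to0$ uniformly on $\frac34\mathcal B$ along the subsequence, which proves that $\tau$ exists. We may assume that the integral is below $\tau$.

Let $\ell$ be an affine piece that equals $p$ at some $y\in\frac12\mathcal B$, and put $g=f-\ell$. Then $g\ge-a$ on $\frac34\mathcal B$ and $g(y)\le a$. When $\|y'-y\|=\rho/4$, strong convexity gives
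$$g(y')\ge2g\big(\tfrac{y+y'}2\big)-g(y)+m\rho^2/64>a.$$
So $g$ has an interior minimum, and $\nabla\ell\in\nabla f(\mathcal B)$. Consequently $\frac12\mathcal B$ splits, up to null sets, into at most $n$ compact convex cells on which $p$ is affine.

A cell $E$ of volume $v$ contains a segment $I$ of length at least $v^{1/q}$. The subset $(E+I)/2$ of $E$ has volume at least $2^{-q}v$. Each of its chords parallel to $I$ has length $l\ge v^{1/q}/2$. On such a chord, the second differences of $f-p$ with step $l/3$ are at least $ml^2/9$. Hence $|f-p|\ge ml^2/36$ on at least a third of the chord. The cell thus contributes at least $v^{1+2/q}/C$ to the integral. Sum over the cells and apply Jensen's inequality. ∎

When $\Omega=I$ we have $H=G_1$ and $Q(1,-x)=\|s-Hx\|^2/(1+\|x\|^2)$. For any number $c'$, it follows that
$$f_x(s)\le c'\iff2s'Hx-\|Hx\|^2+(r^2-c')\|x\|^2\le c'.\tag{S.7}$$

**Lemma S-1.4.** *Let $k>q$, $\Omega=I$ and $\theta^*=\theta_0$. Suppose $\sigma\ge3$, and if $q\ge2$ suppose also $\sigma\le5$. For a suitable constant $C_1$, let $n(H)$ count the nonzero $x\in\Theta-\theta_0$ that satisfy*
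$$1\le\sigma^2-c(H)/x^2\le3\quad\text{if }q=1,\qquad\qquad\|x\|\ge1/C_1\ \text{ and }\ \|Hx\|\le C_1\quad\text{if }q\ge2.$$
*Then, for any value of $\tilde c$,*
$$\Pr(\tilde\phi\ne\phi\mid H)\ge\sigma^{-4}(1+n(H))^{-2/q}/C.$$

*Proof.* Let $\sigma=\sigma_1\le\dots\le\sigma_q$ be the singular values of $H$, and put $\lambda_j=\sigma_j^{-2}$. Let $\zeta,t\in\mathbb R^q$ be the coordinates of $s$ and $Hx$ along the left singular vectors. Put $V=r^2-c$. By (S.7), the approximated test accepts if and only if every grid point satisfies
$$2\zeta't-\|t\|^2+(V+c-\tilde c)\sum_j\lambda_jt_j^2\le\tilde c.\tag{S.8}$$
Each of these inequalities describes a half-space in $(\zeta,V)$.

For $V\in[1,3]$, put $w_j=1-\lambda_jV\in[2/3,1]$. Maximizing over $t$ in (S.7) shows that the exact test accepts if and only if $\sum_j\zeta_j^2/w_j\le c$. With $y=(V,\zeta_2,\dots,\zeta_q)$, this reads
$$|\zeta_1|\le\Psi(y):=\Big\{w_1\Big(c-\sum_{j\ge2}\zeta_j^2/w_j\Big)\Big\}^{1/2}.$$

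At $\zeta_2=\dots=\zeta_q=0$, the Hessian of $\Psi$ is diagonal. Its entries are $-\sqrt c\,\lambda_1^2/(4w_1^{3/2})$ and $-\sqrt{w_1/c}/w_j$ for $j\ge2$. Hence there is a ball $\mathcal B$ around $(2,0,\dots,0)$, of constant radius at most $1/2$, on which $\Psi\ge1/C$ and the eigenvalues of $-\sigma^4\nabla^2\Psi$ are $\asymp1$. For $q=1$ this is read off the formula. For $q\ge2$ it follows by continuity on the compact set $c\in[c_0,\bar c]$, $\lambda_1\in[1/25,1/9]$, $\lambda_j\in[0,1/9]$.

Fix a constant $a\in(0,1]$ with $a\le\min_{\mathcal B}\Psi$ and $2a\sqrt{\bar c}+a^2\le1$. On the region $\{y\in\mathcal B,\ |\zeta_1-\Psi(y)|\le a\}$ we have $\|\zeta\|^2\le c+1\le r^2-1/2$. Given $H$, the variables $\zeta\sim\mathcal N(0,I_q)$ and $r^2-\|\zeta\|^2\sim\chi^2_{k-q}$ are independent. So the density of $(\zeta,V)$ is at least $1/C$ on this region.

Each inequality (S.8) with $t_1>0$ has the form $\zeta_1\le\ell_t(y)$ with $\ell_t$ affine. Let $p$ be the minimum of these functions, with $p=\infty$ if there are none. For fixed $y$, the accepted values of $\zeta_1$ form an interval that is either empty or has upper endpoint $p(y)$. If $p\le\Psi$, this interval omits $(p,\Psi]$. If $p>\Psi$, it either misses $[\Psi-a,\Psi]$ or contains $[\Psi,p)$. In all cases,
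$$\Pr(\tilde\phi\ne\phi\mid H)\ge\frac1C\int_{\mathcal B}\min\{a,|\Psi-p|\}\ge\frac{\sigma^{-4}}C\int_{\mathcal B}\min\{1,\sigma^4|\Psi-p|\}.$$
If $p=\infty$ we are done. Otherwise apply Lemma S-1.3 to $-\sigma^4\Psi$ and $-\sigma^4p$. It remains to check that $n(H)$ counts every grid point with $\nabla\ell_t=\nabla\Psi(y)$ for some $y\in\mathcal B$.

For such a point, put $\zeta_1=\Psi(y)$ and $t_j^*=\zeta_j/w_j$. The outer normal of the half-space is $(2t,\sum_j\lambda_jt_j^2)$. That of the exact acceptance region is $(2t^*,\sum_j\lambda_jt_j^{*2})$. The two are proportional with a factor $\kappa>0$. This gives $t=\kappa t^*$ and $\kappa^2=\kappa$, so $t=t^*$.

Hence $\|Hx\|^2=\|t^*\|^2\le3\bar c/2$ and $\|x\|\ge t_1^*/\sigma\ge\Psi(y)/\sigma$, which settles $q\ge2$. For $q=1$ we get $x^2=c/(\sigma^2w_1)$, that is, $\sigma^2-c/x^2=V\in[1,3]$. ∎

### S-2 Proofs of the main results

**Proof of Proposition 1.** By (S.1), $\tilde F$ takes each positive value at most once on each ray. So $\tilde F(S)$ has no positive atom. If $\Pr(\tilde F(S)>0)\le\alpha$, then $\tilde c=0$. Otherwise $\tilde c>0$ and $\Pr(\tilde F(S)>\tilde c)=\alpha$. ∎

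**Proof of Theorem 1.** (i) Assume $\Delta>0$. Write $\xi_i=\Sigma(\theta_i,\theta_i)^{-1/2}(g_T(\theta_i)-m_T(\theta_i))$ for the grid points $\theta_i$. For $i\ge1$, let $u_i$ be the unit vector along $\Sigma(\theta_i,\theta_i)^{-1/2}m_T(\theta_i)$. Then
$$Q_T(\theta_i)^{1/2}\ge\nu(\theta_i)+u_i'\xi_i,\qquad Q_T(\theta_0)^{1/2}\le\nu(\theta_0)+\|\xi_0\|.$$
So $\widetilde{LR}_T>0$ implies $Y:=\|\xi_0\|+\max_{i\ge1}(-u_i'\xi_i)>\Delta$.

Represent each $\xi_i$ as a matrix with orthonormal rows times a common standard normal vector. Then $Y$ is a 2-Lipschitz function of that vector, and $\mathbb EY\le\sqrt k+\sqrt{2\log P}$. An $l$-Lipschitz function of a standard normal vector exceeds its mean by $t>0$ with probability at most $e^{-t^2/(2l^2)}$ (Boucheron, Lugosi, and Massart, 2013, Theorem 5.6). The bound follows.

(ii) Let $\|\mu\|=\Delta$ and $g_T(\theta_0)=S$. First take $g_T(\theta_1)=\mu+S$. Then $h_T$ is constant on $\Theta$ and $\Pr(\widetilde{LR}_T>0)=\Phi(-\Delta/2)$. Proposition 1 gives the first claim.

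Next take $g_T(\theta_i)\sim\mathcal N(\mu,I_k)$ for $i\ge1$, independent of each other and of $S$. For fixed $a>0$, the probability that $\|g_T(\theta_i)\|\le a$ is at least a positive constant times $e^{-(\Delta+a)^2/2}$. When $\Delta=\beta\sqrt{2\log P}$, this probability multiplied by $P$ diverges. So $\min_{i\ge1}\|g_T(\theta_i)\|\to0$ and $\Pr(\widetilde{LR}_T>0\mid h_T)\to1$ in probability. Proposition 1 gives the second claim.

(iii) By (S.2), $|Q_T(\theta)^{1/2}-\nu(\theta)|\le\sqrt W$ for all $\theta$. So $\widetilde{LR}_T>0$ implies $2\sqrt W>\Delta$. ∎

In the upper bounds below, $\varepsilon$ is smaller than a suitable constant. If $P$ is too small to allow such an $\varepsilon$, the claimed rate is bounded away from zero and every search set attains it.

**Proof of Theorem 2: upper bounds.**

*Step 1: size and accuracy of (1).* The lattice part has at most $C\varepsilon^{-q}$ points. For $q\ge2$, the polar part has at most $C\sum_j(\Lambda\psi_j/\varepsilon)^{q-1}\le C\varepsilon^{-q}\Lambda^{q-1}$ points. For $q=1$ it has $2J\le C\varepsilon^{-1}\log\Lambda$ points.

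Changing its sign if necessary, write $\hat b=(\cos\psi,-u\sin\psi)$ with $\psi\in[0,\pi/2]$ and $\|u\|=1$. We claim that some grid vector $\hat b+e$ satisfies
$$\|e\|\le C\varepsilon,\qquad\|He_1\|\le\varepsilon\|H\hat b_1\|+C\varepsilon\|H\|/\Lambda.$$

Suppose first that $\psi\in[\psi_j,\psi_{j-1}]$ with $1\le j\le J$. Take $\hat b+e=(\cos\psi_j,-\bar u\sin\psi_j)$, where $\bar u\in\mathcal U_j$ is nearest to $u$. We have $\psi-\psi_j\le\varepsilon\psi_j$, and concavity gives $0\le\sin\psi-\sin\psi_j\le\varepsilon\sin\psi$. The claim follows from
$$e_1=(\sin\psi-\sin\psi_j)u+(u-\bar u)\sin\psi_j.$$

Suppose instead that $\psi<\psi_J$. Then $\psi<3/(2\Lambda)\le3/4$, so $x=u\tan\psi$ has $\|x\|\le2/\Lambda$. Round its coordinates toward zero to get a lattice point $\bar x$. The grid vector $(1,-\bar x)\cos\psi$ has $\|e\|\le\sqrt q\,\varepsilon/\Lambda$, and the claim holds again.

Lemma S-1.1(b) now yields
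$$F-\tilde F\le C\varepsilon^2\big(r^2+\|H\|^2/\Lambda^2\big).\tag{S.9}$$
So (A) holds with $\eta=C\varepsilon^2(1+\|H\|^2/\Lambda^2)$. If $\|H\|\le\Lambda/\varepsilon$ and $\tilde F\le\bar c$, then $Q_{\min}=r^2-F\ge r^2/2-C$. So (B) holds for these $H$.

*Step 2: $q\ge2$, or $q=1$ and $T\le P$.* Take $\Lambda=2\sqrt T$. On $\mathcal D_T$, both $\mathbb E\|H\|^2$ and $\mathbb E_2\|H\|^2$ are at most $CT$. Markov's inequality gives $\Pr(\|H\|>\Lambda/\varepsilon)\le C\varepsilon^2$, and Lemma S-1.2 then gives $\mathcal E_T\le C\varepsilon^2$. The counts in Step 1 permit $\varepsilon=C(T^{(q-1)/2}/P)^{1/q}$ for $q\ge2$ and $\varepsilon=C\log T/P$ for $q=1$.

*Step 3: $q=1$ and $T>P$.* Take $\Lambda=\varepsilon^{-3}$ and add the points $\theta_0\pm z\varepsilon/\sqrt T$. The count permits $\varepsilon=C\log P/P$, so it suffices to prove $\mathcal E_T\le C\varepsilon^2$.

Here $\sigma=\|H\|$. By (S.9) and Lemma S-1.2 with $\eta=C\varepsilon^2$, the event $\sigma\le\varepsilon^{-3}$ contributes at most $C\varepsilon^2$. By Markov's inequality, so does the event $\sigma>\sqrt T/\varepsilon$. Fix $H$ with $\varepsilon^{-3}<\sigma\le\sqrt T/\varepsilon$, and put $\zeta=s'H/\sigma$ and $R=\varepsilon^{-1/2}$. We compare both tests with the LM test $1\{|\zeta|>z\}$.

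Let $X$ be either $\mathbb R$ or $\Theta-\theta_0$. Both sets are symmetric about zero. Define
$$F_X=\sup_{x\in X}f_x,\qquad\omega(y)=\sup_{x\in X}\big(2\sigma|x|y-\sigma^2x^2\big).$$
The function $\omega$ is convex, nonnegative and nondecreasing, with $\omega(0)=0$. The set $X$ contains a point with $0<\sigma|x|\le z$. So $\omega$ is positive for $y>z/2$, and hence strictly increasing on $[z/2,\infty)$.

Let $r\le R$. If $f_x(s)>0$, Lemma S-1.1(b) gives $\sigma|x|/\sqrt{1+x^2}\le CR$. Since $R/\sigma\le\varepsilon^{5/2}$, this implies $\sigma|x|\le CR$. Likewise, for $y\le R$ only points with $\sigma|x|\le2R$ matter in $\omega(y)$. For all these $x$, (S.5) gives
$$|f_x(s)-2\sigma x\zeta+\sigma^2x^2|\le C\sigma|x|\,(R^2/\sigma+R^3/\sigma^2)\le2\sigma|x|\,\rho,\qquad\rho=C\varepsilon^2.$$
By the symmetry of $X$,
$$\omega(|\zeta|-\rho)\le F_X(s)\le\omega(|\zeta|+\rho)\qquad\text{for }r\le R.\tag{S.10}$$

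Under the null, $\Pr(r>R)\le CR^{-4}=C\varepsilon^2$. Enlarge the constant in $\rho$ so that this probability is smaller than both $\Pr(z-\rho<|\zeta|\le z)$ and $\Pr(z<|\zeta|\le z+\rho)$. Then (S.10) and strict monotonicity give, under the null,
$$\Pr\{F_X>\omega(z+2\rho)\}\le\alpha<\Pr\{F_X>\omega(z-2\rho)\}.$$
So the critical value of $F_X$ lies between $\omega(z-2\rho)$ and $\omega(z+2\rho)$. On $\{r\le R\}$, both tests therefore reject when $|\zeta|>z+3\rho$ and accept when $|\zeta|<z-3\rho$. In every design, $\zeta$ is normal with unit variance given $H$. Disagreement on $\{r\le R\}$ thus has probability at most $C\varepsilon^2$.

Finally, let $r>R$. Since $Q_{\min}\le Q_T(\theta^*)\sim\chi^2_k$, we have $Q_{\min}\le\delta R^2\le\delta r^2$ outside an event of unconditional probability at most $C\varepsilon^2$. Then $F\ge3r^2/4>\bar c$, and the exact test rejects. The approximated test rejects as well:

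- If $\sigma\le Mr$, (S.9) gives $\tilde F\ge r^2/2>\bar c$.
- If $\sigma>Mr$, Lemma S-1.1(c) gives $|\zeta|\ge7r/8$. By the preceding paragraph the test rejects at $Rs/r$. By (S.1) it also rejects at $s$. ∎

**Proof of Theorem 2: lower bounds.** Take $\Omega=I$ and $\theta^*=\theta_0$. Then $H=\Pi+\Xi$, where $\Xi$ has independent standard normal entries. Let $O$ be a fixed $k\times q$ matrix with orthonormal columns.

*Case $q\ge2$.* If $u$ is uniform on the unit sphere of $\mathbb R^q$, then for every $x\ne0$ and $a>0$,
$$\Pr\{\|(I-uu')x\|\le a\|x\|\}\le Ca^{q-1}.\tag{S.11}$$
Set $a=(C_1^2+5)/\sqrt T$. Averaging over $u$ shows that, for some unit $u$, at most $CPT^{-(q-1)/2}$ nonzero points of $\Theta-\theta_0$ satisfy $\|(I-uu')x\|\le a\|x\|$. Fix this $u$ and take $\Pi=\sqrt T\,O(I-uu')$.

The event $\|\Xi-4O\|\le1$ has a positive probability that does not depend on $T$ or $u$. On it, $\sigma\in[3,5]$, because the smallest singular value of $\Pi+4O$ is 4. Moreover, every point counted by $n(H)$ satisfies
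$$\sqrt T\,\|(I-uu')x\|\le\|Hx\|+5\|x\|\le(C_1^2+5)\|x\|.$$
So $n(H)\le CPT^{-(q-1)/2}$. Lemma S-1.4 gives $\mathcal E_T\ge(1+PT^{-(q-1)/2})^{-2/q}/C$, as required.

*Case $q=1$.* Here $Q_{\min}$ is the smaller eigenvalue of $G'G$, which gives the formula of Moreira (2003),
$$2F=r^2-\sigma^2+\{(r^2-\sigma^2)^2+4\sigma^2\zeta^2\}^{1/2}.$$
This is nonincreasing in $\sigma^2$, since $\zeta^2\le r^2$ implies $(\sigma^2-r^2+2\zeta^2)^2\le(r^2-\sigma^2)^2+4\sigma^2\zeta^2$. So $c$ is a nonincreasing function of $\sigma$ alone, and we may write $n(\sigma)$ for $n(H)$. For fixed $x$, the values of $\sigma^2$ with $\sigma^2-c/x^2\in[1,3]$ then lie in an interval of length 2. Hence
$$\int_3^\infty\sigma\,n(\sigma)\,d\sigma\le P.\tag{S.12}$$

Let $\bar j=3+\lfloor\sqrt{\min\{P,T\}}\rfloor$. For each integer $j\in[3,\bar j]$, the design with $\Pi=(j-3,0,\dots,0)'$ belongs to $\mathcal D_T$. In this design the density of $\sigma$ is at least $1/C$ on $[j,j+1]$. Indeed, restrict to the event that the last $k-1$ entries of $\Xi$ have norm at most one. Every $\sigma\in[j,j+1]$ is then reached by a first entry in $[2,4]$, and $\sigma$ is 1-Lipschitz in that entry.

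Lemma S-1.4 therefore gives
$$\int_j^{j+1}\{\sigma^2(1+n(\sigma))\}^{-2}d\sigma\le C\mathcal E_T.$$
By Jensen's inequality, $\int_j^{j+1}\sigma^2(1+n(\sigma))\,d\sigma\ge\mathcal E_T^{-1/2}/C$. Divide by $j+1$, sum over $j$, and use (S.12):
$$\frac{\log\min\{P,T\}}{C\,\mathcal E_T^{1/2}}\le\int_3^{\bar j+1}\sigma(1+n(\sigma))\,d\sigma\le\frac{(\bar j+1)^2}2+P\le CP.$$
This is the claimed bound. Neither case used the value of $\tilde c$. ∎

Corollary 1 follows from Theorem 2, since the exact test has null rejection probability $\alpha$ by (S.6).

**Proof of Theorem 3.** By (S.11) and a union bound, there is a unit vector $u$ such that
$$\|(I-uu')x\|\ge\frac{L\|x\|}{C\sqrt T}\qquad\text{for all }x\in\Theta-\theta_0.$$
Put $\tau=L^{1/4}$, and take
$$\Omega=I,\qquad\theta^*=\theta_0+u,\qquad\Pi=O\big\{\tfrac12\sqrt T(I-uu')+\tau uu'\big\}.$$
Since $C\le L\le\sqrt T$, we have $\tau\le\sqrt T/2$, and the design belongs to $\mathcal D_T$. Here $S=\tau Ou+\xi$ and $H=\Pi+\Xi$, with $\xi$ and $\Xi$ independent and standard normal.

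The exact test rejects when $\|S\|^2-Q_T(\theta^*)>\bar c$. By Markov's inequality,
$$1-\mathbb E\phi\le\Pr(\|\xi\|>\tau/2)+\Pr(\chi^2_k\ge\tau^2/4-\bar c)\le C\tau^{-2}.$$

For the approximated test, fix $H$ with $\|\Xi\|\le\tau$. Every nonzero $x\in\Theta-\theta_0$ then satisfies
$$\|Hx\|\ge L\|x\|/C,\qquad|\tau u'O'Hx|\le2\tau^2\|x\|.\tag{S.13}$$
Put $n_x=Hx/\|Hx\|$ and $\beta_x=\{\tilde c(1+\|x\|^2)+\|Hx\|^2\}/(2\|Hx\|)$, so that $\beta_x\ge\|Hx\|/2$. By (S.7), the test accepts if and only if
$$n_x's+\frac{r^2\|x\|^2}{2\|Hx\|}\le\beta_x\qquad\text{for all these }x.$$
The polyhedron $\mathcal P=\{s:n_x's\le\beta_x\text{ for all these }x\}$ contains the acceptance region. So its standard normal probability is at least $1-\alpha$.

Let $a=C\tau^2/L$, which is below one for large $L$. If $\|\xi\|\le\tau$, then $r\le2\tau$, and (S.13) shows that the test accepts whenever $n_x'\xi+a\le(1-a)\beta_x$ for all these $x$. Every unit vector has a coordinate of absolute value at least $k^{-1/2}$. It therefore suffices that the $2k$ points obtained by moving one coordinate of $\xi$ by $\pm a\sqrt k$ all lie in $(1-a)\mathcal P$.

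A change of variables gives $\Pr\{\xi\in(1-a)\mathcal P\}\ge(1-a)^k(1-\alpha)$. On each line parallel to a given move, the points that this move takes out of a convex set form an interval of length at most $a\sqrt k$. So each move costs probability at most $a\sqrt k$. Altogether,
$$\mathbb E\tilde\phi\le\alpha+Ca+\Pr(\|\xi\|>\tau)+\Pr(\|\Xi\|>\tau)\le\alpha+CL^{-1/2}.\qquad∎$$

**Proof of Theorem 4.** For the lower bound, take $\Omega=I$, $\Pi=0$ and $\theta^*=\theta_0$. Then $\sigma\in[3,5]$ with probability at least $1/C$, and Lemma S-1.4 applies with $n(H)\le P$.

The set (2) has at most $C\varepsilon^{-q}$ points. By Lemma S-1.2, the upper bound follows once we verify (A) with $\eta=C\varepsilon^2$, and (B), for every $H$.

Note that $\|Nx\|^2=\|x\|^2+\|Hx\|^2$. Let $N_*$ be either $N$ or $N/d$, so that $N_*\succeq I$, and put $R_*=\|(\hat b_0,N_*\hat b_1)\|$. Choose a net point $(n_0,n_1)$ within $\varepsilon$ of $(\hat b_0,N_*\hat b_1)/R_*$. Then $\hat b+e=R_*(n_0,N_*^{-1}n_1)$ is a grid vector, and
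$$\|e\|\le\|(e_0,N_*e_1)\|\le\varepsilon R_*.\tag{S.14}$$

*Condition (A).* Take $N_*=N$. Then $\|He_1\|\le\varepsilon R_*$, and $R_*\le C(1+r)$ by Lemma S-1.1(b). If $\varepsilon R_*\le1/2$, the same lemma gives $F-\tilde F\le C\varepsilon^2(1+r)^4$. Otherwise $F-\tilde F\le r^2\le4\varepsilon^2R_*^2r^2$, which gives the same bound.

*Condition (B).* It suffices to show that $\tilde F(s)>\bar c$ whenever $Q_{\min}\le\delta r^2$ and $r$ exceeds a large constant. Every point of norm at most 3 is within $C\varepsilon$ of $\mathcal Z_\varepsilon$. Choose a constant $\delta_1>0$ with $(1+2\delta_1)^2<1+\gamma x_0^2/16$. There are three cases.

1. Suppose $d\le\delta_1r$. Let $v$ be a unit vector with $Nv=dv$. Pick $\bar z\in\mathcal Z_\varepsilon$ within $x_0/4$ of $x_0v/2$, and put $x=dN^{-1}\bar z$. Then $x_0/4\le\|x\|\le x_0$ and $\|Hx\|\le d\|\bar z\|\le\delta_1r$. By (S.4), $f_x(s)\ge r^2/C$.

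2. Suppose $\delta_1r<d\le2Mr$. Take $N_*=N/d$. Then $R_*\le1+(1+Cr)/d\le C$, so (S.14) gives $\|e\|\le C\varepsilon$ and $\|He_1\|\le C\varepsilon r$. By Lemma S-1.1(b), $\tilde F(s)\ge(1-\delta-C\varepsilon^2)r^2\ge r^2/2$.

3. Suppose $d>2Mr$. Then $\sigma=\sqrt{d^2-1}\ge Mr$. The point $\hat x$ from Lemma S-1.1(c) has $\|N\hat x/r\|\le3$. Pick $\bar z\in\mathcal Z_\varepsilon$ within $1/8$ of $N\hat x/r$, and put $x=N^{-1}\bar z$. Then $\|Hx-s/r\|\le1/4$ and $\|x\|\le4/d\le1/r\le x_0$. By (S.5), $f_x(s)\ge3r/2-C$.

In each case $\tilde F(s)>\bar c$ for large $r$. ∎

## References

Andrews, D. W. K., M. J. Moreira, and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74, 715–752.

Andrews, I. and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. *Econometrica* 84, 1571–1612.

Borelli, L., G. Exel, M. J. Moreira, and M. Sharifvaghefi (2026). On nonlinear eigenvalue methods for estimation and identification-robust inference in moment restriction models. arXiv:2612.40205.

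Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Gruber, P. M. (1993). Asymptotic estimates for best and stepwise approximation of convex bodies II. *Forum Mathematicum* 5, 521–538.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* 73, 1103–1123.

Ludwig, M. (1999). Asymptotic approximation of smooth convex bodies by general polytopes. *Mathematika* 46, 103–125.

Moreira, H. and M. J. Moreira (2019). Optimal two-sided tests for instrumental variables regression with heteroskedastic and autocorrelated errors. *Journal of Econometrics* 213, 398–433.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Moreira, M. J., W. K. Newey, and M. Sharifvaghefi (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.

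Moreira, M. J., G. Ridder, and M. Sharifvaghefi (2026). Power bounds and efficiency loss for asymptotically optimal tests in IV regression. arXiv:2603.21004.

Moreira, M. J. and M. Sharifvaghefi (2026). Properties of the conditional likelihood ratio test under discrete approximation. arXiv:2607.04380.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schlemper, G. and M. J. Moreira (2026). Confidence sets under weak identification: Theory and practice. arXiv:2604.04279.

Tsyawo, E. S. (2026). A grid-rate condition for valid uniform inference. arXiv:2605.12284.
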